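# A Slightly Wrong Denoiser Makes Few-Step Masked Diffusion Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models draw the tokens of each round independently, and the dependence lost this way is usually accepted as the cost of few-step generation. Amin, Yin and Khanna recently showed that, for two correlated bits, a deliberately miscalibrated denoiser can recover all of it. We ask whether exact repair survives when the sequence grows and the number of rounds does not. For every target with exponentially local posteriors, we construct factorized denoisers with which the unchanged random-order sampler has **zero** output error. The number of rounds is independent of sequence length and vocabulary size. The result covers hidden Markov models with bounded transition ratios and the Ising model throughout its high-temperature phase. For weak interactions on any graph, two rounds suffice. In every context, the denoiser for round $k$ is within a factor $1\pm O(1/k)$ of the Bayes posterior, and its leading correction is an explicit leave-one-out extrapolation. Temperature schedules cannot replace this correction. For the Ising model, bounded-round repair by denoisers of bounded influence is possible precisely above the critical temperature.

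## 1 Introduction

A masked diffusion model generates $L$ tokens in $N\ll L$ rounds by filling many positions at once (Sahoo et al., 2024). Positions filled together cannot see each other, so even the Bayes denoiser produces the wrong law. The usual responses are to add rounds, choose positions more carefully, or give up factorized predictions. Careful choice has limits even on a binary Markov chain, where every deterministic adaptive reveal rule needs $\lceil\log_2(L+1)\rceil$ rounds to be exact (Wen et al., 2026).

Amin et al. (2026) found another lever. Under random reveal times the output is a mixture over paths, and errors on different paths can cancel. For two fair bits that agree with probability $.7$, a two-round sampler becomes exact when its denoiser predicts agreement $.9$. They call this *exact repair*. It amounts to solving one equation for one temperature.

Does exact repair scale? At length $L$ there are exponentially many equations. At fixed $N$, a typical path reveals a constant fraction of neighbouring pairs together, and once $L>N$ no path is sequential. One might expect the repair to demand negative probabilities as soon as the sequence is long.

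We show that it does not, provided the target's posteriors are local. Our key contributions are:

1. **Exact generation in a bounded number of rounds.** One sequence of near-Bayes denoisers is exact at every budget above a threshold that depends only on two locality constants (Theorem 1). Under weak interactions, two rounds are exact (Theorem 2).
2. **The right form of sharpening.** The repair solves a triangular differential equation (Proposition 1). To first order, it extrapolates each prediction away from its leave-one-out versions.
3. **Limits of repair.** Temperature schedules fail, the $1/k$ size of the correction is optimal, and exponential locality cannot be weakened to subexponential (Proposition 3). For the Ising model we find the exact boundary (Corollary 1).

**Relation to prior work.** Schedule analyses measure the error conditional on the reveal path, which the Bayes denoiser minimizes (Lavenant and Zanella, 2025; Chen et al., 2025). For chains, designed orders achieve zero error in $O(\log L)$ rounds (Bansal et al., 2026). For mixing binary chains, they achieve fixed positive error in $\log_2\log_2L+O(1)$ rounds, which is optimal among deterministic rules (Wen et al., 2026). We obtain zero error in $O(1)$ rounds, with no designed order, latent noise input or remasking. Appendix D gives further comparisons and the sources of our tools.

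## 2 Exact Repair Is a Question of Positivity

**The sampler is a linear recursion.** Let $P$ have full support on a finite space $\mathcal V^L$. Write $\mu_i$ for its marginals and $p^i(v\mid x_A)=P(X_i=v\mid X_A=x_A)$ for its Bayes denoiser. The sampler gives each position an independent uniform round in $[N]$. In round $k$, it draws the assigned positions independently from $q_k^i(\cdot\mid x_A)$, where $x_A$ is everything revealed earlier. Its output law is $\pi_N$.

For any real array $u^j(v\mid x_A)$, define an operator on functions of partial sequences:

$$
(M_um)(x_B)=\sum_{S\subseteq B}m(x_{B\setminus S})\prod_{j\in S}u^j(x_j\mid x_{B\setminus S}).\tag{1}
$$

Put $m_0(x_B)=\mathbf 1\{B=\emptyset\}$ and $m_k=M_{q_k}m_{k-1}$. Then $m_k(x_B)$ sums the probability of drawing $x_B$ over all assignments of $B$ to the first $k$ rounds. Hence $\pi_N(x)=N^{-L}m_N(x)$, and it suffices to reach $m_N(x_B)=N^{|B|}P(x_B)$.

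**A path from independent tokens to the target.** The first round is necessarily a product draw, so we treat early tokens as noise and phase that noise out. Obtain $\tilde X$ from $X\sim P$ by replacing each token, independently with probability $\theta$, by a fresh draw from its marginal. Let $P_\theta$ be the law of $\tilde X$, and put

$$p_\theta^i(v\mid x_A)=\Pr(X_i=v\mid\tilde X_A=x_A).$$

For a continuous piecewise affine function $0\le\phi(t)\le t$, set $\theta(t)=\phi(t)/t$ and

$$
w_t(x_B)=t^{|B|}P_{\theta(t)}(x_B)=\mathbb E\prod_{j\in B}\big[(t-\phi(t))\mathbf 1\{X_j=x_j\}+\phi(t)\mu_j(x_j)\big].
$$

On each affine piece, the product rule gives

$$
\partial_tw_t(x_B)=\sum_{j\in B}b_t^j(x_j\mid x_{B\setminus j})\,w_t(x_{B\setminus j}),\qquad b_t^j=(1-\phi')\,p^j_{\theta(t)}+\phi'\mu_j.\tag{2}
$$

This describes tokens arriving one at a time. The next result replaces a unit of that evolution by one factorized round.

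**Proposition 1 (A signed repair always exists).** *Let $k\ge1$ and let $\phi$ be affine on $[k,k+1]$. There is a unique continuously differentiable real array $u_s$, $s\in[0,1]$, with $u_0=0$ and*

$$
M_{u_s}\big[\dot u_s^i(v\mid\cdot)\,w_k\big](x_A)=b_{k+s}^i(v\mid x_A)\,(M_{u_s}w_k)(x_A)\qquad(i\notin A).\tag{3}
$$

*It satisfies $\sum_vu_1^i(v\mid x_A)=1$ and $M_{u_1}w_k=w_{k+1}$.*

The system is triangular in the visible set, so it can be solved context by context (Appendix A.1). It asks that a prediction made at the start of a round be an unbiased estimate of the desired prediction later in that round, conditional on the later context.

For two tokens, $k=1$ and $\phi(1+s)=1-s$, the solution is $u_1=2p-\mu$. This turns agreement $.7$ into $.9$, recovering the example of Amin et al. In general, $u_1$ is a denoiser only if its entries are nonnegative. The main difficulty is to prove this uniformly in $L$.

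## 3 Local Targets Need Only a Bounded Number of Rounds

### 3.1 Local posteriors are sums of small receptive fields

Let $f=(f_i)_{i\in[L]}$ be a family of functions of a visible set $A\subseteq[L]$. Define

$$
\|f\|_\kappa=\inf\ \max_{l\in[L]}\sum_i\sum_{U\ni l}e^{\kappa|U|}\,\|f_{i,U}\|_\infty.\tag{4}
$$

The infimum is over decompositions $f_i=\sum_{U\ni i}f_{i,U}$ in which $f_{i,U}(A)$ depends only on $A\cap U$. The norm penalizes large receptive fields, as well as positions that affect many predictions.

Fix a sequence $x$. The *lift* of token $i$ is the factor by which a context changes its probability. With noise $\theta$ on the context and $\eta$ on the token, it equals

$$
\rho_i^{\theta,\eta}(A)=\eta+(1-\eta)\,\frac{p_\theta^i(x_i\mid x_{A\setminus i})}{\mu_i(x_i)}.
$$

We call $P$ **$(\kappa,\Gamma)$-local** if, for all $x$ and all $\theta,\eta\in[0,1]$,

$$
\|\rho^{\theta,\eta}-1\|_\kappa\le\Gamma\qquad\text{and}\qquad\|1/\rho^{\theta,\eta}-1\|_\kappa\le\Gamma.
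$$

Our examples are hidden Markov random fields. Finite hidden states on a graph with vertex set $[L]$ have law

$$
\nu^h(\sigma)\propto\prod_jh_j(\sigma_j)\,\exp\sum_{\{i,j\}}J_{ij}(\sigma_i,\sigma_j),
$$

where the sum is over edges and each field $h_j$ is a nonzero nonnegative vector. Each token $X_j$ is emitted independently from $\sigma_j$ through an arbitrary channel, possibly the identity. We assume that every token value has positive marginal probability, which gives full support.

**Proposition 2 (Standard models are local).** *The following hold uniformly in $L$, the alphabets, the fields and the channels.*

**(a)** *A chain with $|J_{ij}|\le\beta$ is local, with constants depending only on $\beta$.*

**(b)** *The ferromagnetic nearest-neighbour Ising model on a box in $\mathbb Z^d$, at inverse temperature $\beta<\beta_c(d)$, is local, with constants depending only on $\beta$ and $d$.*

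**(c)** *There is an absolute $c_0>0$ such that, on any graph, $\max_i\sum_j\|J_{ij}\|_\infty\le c_0$ implies $(3,10^{-3})$-locality.*

Part (a) allows arbitrarily large $\beta$. It includes every hidden Markov model whose transition rows are within a bounded ratio of one another. The proofs are in Appendix B.

### 3.2 One sequence of denoisers is exact at every large budget

**Theorem 1 (Exact repair at every length).** *Let $P$ be $(\kappa,\Gamma)$-local with $0<\kappa\le1$. Put*

$$\Lambda=\lceil2\Gamma+3\rceil,\qquad N_0=(\Lambda+1)\lceil432\Lambda^4/\kappa\rceil.$$

*There are strictly positive denoisers $q_1,q_2,\dots$ and a constant $c=c(\kappa,\Gamma)$ with the following properties.*

**(i) Exactness.** *For every $N\ge N_0$, $\pi_N=P$.*

**(ii) Near-Bayes predictions.** *For every round, token and context, $|q_k^i/p^i-1|\le c/k$. For $N\ge2$, the accumulated posterior error satisfies*

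$$
C_N:=\frac1N\sum_{k=1}^N\sum_i\mathbb E\,\mathrm{KL}\big(p^i(\cdot\mid X_A)\,\big\|\,q_k^i(\cdot\mid X_A)\big)\le\frac{cL\log N}{N^2},
$$

*where $X\sim P$ and $A$ retains each position other than $i$ independently with probability $(k-1)/N$.*

**(iii) Leave-one-out sharpening.** *For $k\ge N_0$, up to an error of at most $ck^{-2}p^i(v\mid x_A)$, the prediction $q_{k+1}^i(v\mid x_A)$ equals*

$$
p^i(v\mid x_A)+\frac1{2k}\sum_{j\in A}\big[p^i(v\mid x_A)-p^i(v\mid x_{A\setminus j})\big].\tag{5}
$$

**(iv) Bounded influence.** *For every $k$, $x_A$ and $j\in A$,*

$$
\sum_{i\notin A}\mathrm{TV}\big(q_k^i(\cdot\mid x_A),\,q_k^i(\cdot\mid x_{A\setminus j})\big)\le c.\tag{6}
$$

Solving (3) requires inverting the operator for a whole round. That operator moves order $L$ tokens, so direct norm bounds are exponential in $L$. However, we only need to *conjugate* local predictions by it. The conjugation obeys a closed differential equation whose right side is a commutator, and operators on disjoint positions commute. This yields an expansion in $1/k$ that converges uniformly in $L$ (Appendices A.2–A.4).

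Amin et al. split the output error as $\mathrm{KL}(P\|\pi_N)=B_N+C_N-R_N$, where $B_N$ is the dependence lost within rounds and $R_N$ is the credit for mixing paths. Theorem 1 achieves $R_N=B_N+C_N$. Already for independent correlated pairs, $B_N$ has order $L/N$. A posterior error of only $O(L\log N/N^2)$ cancels all of it.

### 3.3 Weak interactions need two rounds

**Theorem 2 (Two rounds suffice).** *If $P$ is $(3,10^{-3})$-local, then $q_1^i=\mu_i$ and a denoiser with $|q_2^i/\mu_i-1|\le.003$ give $\pi_2=P$.*

By Proposition 2(c), every sufficiently weak pairwise model, on a sparse or dense graph, therefore has the following exact description. Select positions by fair coins and fill them independently from their marginals. Then fill the remaining positions independently given what is visible. One round can generate only product laws, so two is optimal for every dependent target in this class.

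Here $k=1$, and the expansion in $1/k$ is unavailable. We instead factor out the round that would generate independent tokens and expand in the interaction (Appendix A.5).

## 4 Could a Simpler Repair Work?

### 4.1 Temperature is not enough, and locality is needed

**Proposition 3 (Three obstructions).**

**(i) Temperature schedules fail.** *There are targets with $3\mid L$ and fixed locality constants for which the following holds. For every $N$ there is $c_N>0$ such that the tempered denoisers $q_k\propto p^{\lambda_k}$ have $\mathrm{KL}(P\|\pi_N)\ge c_NL$, for all $\lambda_1,\dots,\lambda_N\in[0,\infty]$.*

**(ii) The rate $1/k$ is optimal.** *Let $P$ consist of two fair bits that agree with probability $\zeta\in(1/2,1)$. Any sequence of denoisers with $\pi_{k-1}=\pi_k=P$ has $\max|q_k/p-1|\ge(\zeta-1/2)/(2k)$.*

**(iii) Subexponential locality is insufficient.** *Replace $e^{\kappa|U|}$ in (4) by a weight $\omega(|U|)\ge1$ with $\log\omega(n)=o(n)$. There are binary targets with uniform marginals that satisfy the resulting condition with $\Gamma=1$, and for which exact generation with last-round predictions in $[1/4,3/4]$ requires $N\to\infty$ as $L\to\infty$.*

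Part (i) isolates the weakness of temperature: it also distorts tokens that depend on nothing. Correction (5) leaves those tokens alone and amplifies only what the context contributes. The proofs are in Appendix C.

### 4.2 Repair ends at the phase transition

**Corollary 1 (A sharp threshold).** *Consider the zero-field ferromagnetic Ising model with free boundary on $\{1,\dots,n\}^d$, $d\ge2$. There exist $N$ and $c$, independent of $n$, such that denoisers satisfying (6) generate it exactly in $N$ rounds if and only if $\beta<\beta_c(d)$.*

For the converse, a bounded number of rounds with bounded influence keeps the variance of the magnetization linear in $L$. This fails at and below the critical temperature (Appendix C).

## 5 Discussion and Conclusion

**Factorized predictions need not lose dependence.** The random reveal path is already a latent variable. For local targets, a small change to the denoiser lets it carry all the dependence that same-round draws omit. Lower bounds that condition on the path, or assume a deterministic order, do not apply to this mechanism.

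**Every exact repair sharpens on average.** The expected total entropy of the predictions used by a sampler equals the entropy of its output given the reveal path. If the sampler is exact, this is at most $H(P)$. The Bayes denoiser on data contexts has total predictive entropy $H(P)+B_N$. Exactness thus requires removing at least $B_N$ nats of predictive entropy, and (5) shows where to remove it.

**The round index is almost free.** A denoiser without a time input can estimate $k-1$ by rounding $N|A|/L$. By Hoeffding's inequality, all its estimates are correct except with probability $2Ne^{-L/(2N^2)}$. This also bounds its output error in total variation.

**Scope and limitations.** Our results concern what factorized denoisers can represent. We give no learning guarantee and report no experiments. The threshold $N_0$ is far above practical budgets, and $c_0$ is very small. Locality excludes hard constraints and strong long-range dependence, so we do not claim that it describes natural language. Whether (3) or (5) yields a useful distillation target remains open.

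## A Constructing the Repair

### A.1 Proof of Proposition 1: a signed repair always exists

**Step 1: solve by induction on the context.** On the left of (3), the term $S=\emptyset$ is $\dot u_s^i(v\mid x_A)\,w_k(x_A)$, and $w_k(x_A)>0$. Every other occurrence of $u$ or $\dot u$ in (3) has a strictly smaller context. Induction on $|A|$ and integration in $s$ give existence and uniqueness.

**Step 2: check normalization.** Since $\sum_vb^i(v\mid x_A)=1$, summing (3) over $v$ gives

$$M_{u_s}\Big[\Big(\sum_v\dot u_s^i(v\mid\cdot)-1\Big)w_k\Big]=0$$

on contexts omitting $i$. The operator $M_{u_s}$ is triangular with unit diagonal. Hence $\sum_v\dot u_s^i=1$, and so $\sum_vu_1^i=1$.

**Step 3: identify the output.** Differentiating (1) and applying (3),

$$
\begin{aligned}
\partial_s(M_{u_s}w_k)(x_B)&=\sum_{j\in B}M_{u_s}\big[\dot u_s^j(x_j\mid\cdot)\,w_k\big](x_{B\setminus j})\\
&=\sum_{j\in B}b_{k+s}^j(x_j\mid x_{B\setminus j})\,(M_{u_s}w_k)(x_{B\setminus j}).
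\end{aligned}
$$

This is the linear system (2), with initial value $w_k$. Therefore $M_{u_s}w_k=w_{k+s}$. ∎

### A.2 Conjugation preserves locality

Functions of $A\subseteq[L]$ form the space $(\mathbb R^2)^{\otimes L}$. Give operators the norm induced by the supremum norm. An operator is *supported on $U$* if it acts as the identity on the factors outside $U$. Extend (4) to operator families $O=(O_i)$, using decompositions into operators $O_{i,U}$ supported on $U\ni i$. Taking $l=i$ shows that $\|O_i\|\le\|O\|_0$.

Identify a function with multiplication by it, and let $D(O)$ be multiplication by $O\mathbf 1$. The map $D$ preserves supports, does not increase norms, and fixes multiplication operators. Thus the two versions of (4) agree on functions, and $\|D(O)\|_\kappa\le\|O\|_\kappa$.

**Lemma 1.** *For operator families $O,O'$ and $0<\delta\le\kappa$,*

$$
\|(O_iO_i')_i\|_\kappa\le2\|O\|_\kappa\|O'\|_\kappa,\qquad
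\Big\|\Big(\big[O_i,\textstyle\sum_jO_j'\big]\Big)_i\Big\|_{\kappa-\delta}\le\dfrac4{e\delta}\|O\|_\kappa\|O'\|_\kappa.
$$

*Proof.* Take decompositions approaching the infima, and assign a product of two terms to the union $U\cup U'$ of their supports. A position $l$ in this union lies in $U$ or in $U'$.

For the first bound, consider the terms with $l\in U$. Summing over $U'\ni i$ costs at most $\|O'\|_\kappa$, and then summing over $(i,U)$ costs at most $\|O\|_\kappa$. The case $l\in U'$ is symmetric.

For the second bound, only overlapping supports contribute, and each commutator has norm at most $2\|O_{i,U}\|\|O'_{j,U'}\|$. Consider the terms with $l\in U$. The weighted sum over all $(j,U')$ with $U'\cap U\ne\emptyset$ is at most $|U|\|O'\|_\kappa$. Since $|U|e^{-\delta|U|}\le1/(e\delta)$, these terms total at most $\frac2{e\delta}\|O\|_\kappa\|O'\|_\kappa$. The case $l\in U'$ is again symmetric. ∎

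**Lemma 2.** *Let $Y$ and $W_s$ be operator families, with $W_s$ continuous in $s\in[0,1]$ and $\|Y\|_\kappa\|W_s\|_\kappa\le\gamma$. Suppose invertible operators $T_s$ satisfy*

$$
T_0=I,\qquad\dot T_s=\sum_jY_j\,T_s\,D(T_s^{-1}W_{j,s}T_s).\tag{7}
$$

*If $0<\delta\le\kappa$ and $\xi:=54\gamma/\delta<1$, then $T_s^{-1}OT_s=\sum_{r\ge0}\alpha_s^{(r)}(O)$ for linear maps satisfying*

$$\|\alpha_s^{(r)}(O)\|_{\kappa-\delta}\le\xi^r\|O\|_\kappa$$

*on every family $O$. The first two terms are $\alpha_s^{(0)}(O)=O$ and $\alpha_s^{(1)}(O)=\int_0^s[O,\sum_jY_jD(W_{j,t})]\,dt$.*

*Proof.* Put $\alpha_s(O)=T_s^{-1}OT_s$. Then $\dot\alpha_s(O)=[\alpha_s(O),T_s^{-1}\dot T_s]$, so (7) gives the closed equation

$$
\dot\alpha_s(O)=\Big[\alpha_s(O),\ \sum_j\alpha_s(Y_j)\,D(\alpha_s(W_{j,s}))\Big].\tag{8}
$$

Define $\alpha^{(0)}=\mathrm{id}$ and, for $r\ge1$,

$$
\alpha_s^{(r)}(O)=\sum_{r_1+r_2+r_3=r-1}\int_0^s\Big[\alpha_t^{(r_1)}(O),\ \sum_j\alpha_t^{(r_2)}(Y_j)\,D(\alpha_t^{(r_3)}(W_{j,t}))\Big]dt.
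$$

Let $n_0=1$ and $n_r=\sum_{r_1+r_2+r_3=r-1}n_{r_1}n_{r_2}n_{r_3}$. These numbers count ternary trees, so $n_r=\binom{3r}r/(2r+1)\le(27/4)^r$. We claim that, simultaneously for all $\delta\in(0,\kappa]$,

$$
\|\alpha_s^{(r)}(O)\|_{\kappa-\delta}\le n_r(8\gamma s/\delta)^r\|O\|_\kappa.\tag{9}
$$

The case $r=0$ is immediate, and $r=1$ follows from Lemma 1. For $r\ge2$, use the induction hypothesis with $\delta'=\delta(r-1)/r$, and Lemma 1 with the remaining loss $\delta/r$. The summed integrand has norm at most

$$
\frac{8r\gamma}{e\delta}\,n_r\,(8\gamma t/\delta')^{r-1}\|O\|_\kappa.
$$

Integration cancels the factor $r$, and $(\delta/\delta')^{r-1}\le e$. This proves (9), and with it the stated bound.

Any single operator can be placed in a family. Thus, when $\xi<1$, the series of linear maps converges absolutely and uniformly in $s$, and its sum solves the integral form of (8). Equation (8) is a finite-dimensional polynomial differential equation with continuous coefficients, so its solution is unique. The sum is therefore $\alpha_s$. ∎

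### A.3 The repair satisfies the conjugation equation

Fix $x$, and write $w(B)=w_k(x_B)$. With $u_s$ from Proposition 1, define

$$T_sf=M_{u_s}(fw)/w.$$

This operator is triangular with unit diagonal, hence invertible, and $T_0=I$. Let

$$(E_jf)(B)=\mathbf 1\{j\in B\}f(B\setminus j).$$

The operator $E_j$ is supported on $\{j\}$, has norm one, and satisfies $E_j^2=0$. Put

$$
Y_j=\frac1{k\,\rho_j^{\theta(k),\theta(k)}}\,E_j,\qquad
W_{j,s}=(1-\phi')\,\rho_j^{\theta(k+s),0}+\phi',\qquad
g_{j,s}=D(T_s^{-1}W_{j,s}T_s).
$$

On sets omitting $j$, equation (3) with $v=x_j$ reads $T_s\big(\dot u_s^j(x_j\mid\cdot)/\mu_j(x_j)\big)=W_{j,s}T_s\mathbf 1$. These sets are closed under taking subsets, so triangularity gives

$$
\dot u_s^j(x_j\mid x_A)=\mu_j(x_j)\,g_{j,s}(A)\qquad(j\notin A).\tag{10}
$$

Differentiating (1) and using (10),

$$
(\dot T_sf)(B)=\sum_{j\in B}\frac{\mu_j(x_j)\,w(B\setminus j)}{w(B)}\,\big(T_s(g_{j,s}f)\big)(B\setminus j).
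$$

Finally, $w(B)/w(B\setminus j)=k\,\mu_j(x_j)\,\rho_j^{\theta(k),\theta(k)}(B)$. Hence $T_s$ satisfies (7).

### A.4 Proof of Theorem 1: exact repair at every length

Let $k_0=\lceil432\Lambda^4/\kappa\rceil$, so that $N_0=(\Lambda+1)k_0$. Choose

$$
\phi(t)=\begin{cases}t,&t\le k_0,\\(N_0-t)/\Lambda,&k_0\le t\le N_0,\\0,&t\ge N_0.\end{cases}
$$

For $k\le k_0$, set $q_k^i=\mu_i$. This gives $m_{k_0}=w_{k_0}$. For $k\ge k_0$, let $q_{k+1}$ be the array $u_1$ from Proposition 1. Implicit constants below depend only on $\kappa$ and $\Gamma$.

**(i) Exactness.** Fix $x$ and $k\ge k_0$. On $[k,k+1]$ the slope $\phi'$ is $-1/\Lambda$ or $0$. The constant family $1$ has norm at most $e^\kappa<3$, and multiplying the $j$th member of a family by $E_j$ does not increase its norm. Locality therefore gives

$$\|Y\|_\kappa\le\Lambda/k,\qquad\|W_s\|_\kappa\le\Lambda.$$

It also gives $\rho\ge1/(1+\Gamma)\ge2/\Lambda$ pointwise, so $W_{j,s}\ge1/\Lambda$.

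Apply Lemma 2 with $\gamma=\Lambda^2/k$ and $\delta=\kappa/2$. Then $\xi=108\Lambda^2/(\kappa k)\le1/(4\Lambda^2)$, and

$$
\|g_s-W_s\|_{\kappa/2}\le2\Lambda\xi\le\frac1{2\Lambda}.\tag{11}
$$

Thus $g_{j,s}\ge1/(2\Lambda)$. Since $x$ was arbitrary, (10) gives $q_{k+1}^j\ge\mu_j/(2\Lambda)>0$ in every context. By Proposition 1, these denoisers are normalized and $m_k=w_k$ for all $k\ge k_0$. For $N\ge N_0$ we have $\theta(N)=0$, and hence $\pi_N=P$.

**(ii) Near-Bayes predictions.** Let $Q_k=1$ for $k\le k_0$, and $Q_{k+1}=\int_0^1g_s\,ds$ for $k\ge k_0$. Then $Q_{k,i}(A)=q_k^i(x_i\mid x_A)/\mu_i(x_i)$ whenever $i\notin A$. Put $F_k=Q_k-\rho^{0,0}$.

For rounds after $N_0$ we have $W_s=\rho^{0,0}$, so (11) bounds $F_k$ by $O(1/k)$. For the first $N_0$ rounds, $\|F_k\|_{\kappa/2}\le3\Lambda$. Therefore

$$\|F_k\|_{\kappa/2}=O(1/k)\quad\text{for all }k.$$

Dividing by $\rho^{0,0}\ge2/\Lambda$ proves the pointwise claim.

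At the empty context, (3) gives $q_k^i=\mu_i$, so $F_{k,i}(\emptyset)=0$. For any decomposition of $F_k$ it follows that

$$|F_{k,i}(A)|\le2\sum_U\|F_{k,i,U}\|_\infty\mathbf 1\{A\cap U\ne\emptyset\}.$$

If $A$ has density $a$, it meets $U$ with probability at most $a|U|$. Thus $\mathbb E_A|F_{k,i}|=O(a/k)$ and $\mathbb E_AF_{k,i}^2=O(a/k^2)$, uniformly in $x$.

Now use $\mathrm{KL}(p\|q)\le\sum_v(p(v)-q(v))^2/q(v)$ and $q_k^i\ge\mu_i/(2\Lambda)$. Each expected KL in $C_N$ is at most $2\Lambda$ times an average of $F_{k,i}^2$. With $a=(k-1)/N$, this is $O(1/(Nk))$. Summing over $i$ and $k$ proves the bound.

**(iii) Leave-one-out sharpening.** For $k\ge N_0$, we have $W_j=\rho_j^{0,0}$. This function ignores whether $j$ is visible, so $Y_jW_j=E_j/k$. The first-order term of Lemma 2 is therefore

$$
\big(\alpha_s^{(1)}(W_i)\mathbf 1\big)(A)=\frac sk\sum_{j\in A}\big[W_i(A)-W_i(A\setminus j)\big].
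$$

The higher terms total at most $2\Lambda\xi^2=O(k^{-2})$. Integrate over $s$, multiply by $\mu_i(x_i)$, and use $\mu_i\le\Lambda p^i$ for the remainder.

**(iv) Bounded influence.** Masking $j$ changes only terms whose support contains $j$. Hence

$$\sum_{i\notin A}|Q_{k,i}(A)-Q_{k,i}(A\setminus j)|\le2\|Q_k\|_0=O(1).$$

Average over independent $x_i\sim\mu_i$ for $i\notin A$. The left side becomes twice the sum in (6). ∎

### A.5 Proof of Theorem 2: two rounds suffice

Take $k=1$ and $\phi(1+s)=1-s$. With $q_1^i=\mu_i$ we have $m_1=w_1$, while $w_2(x)=2^LP(x)$. By Proposition 1, it remains to bound $q_2=u_1$.

In the notation of A.3, $Y_j=E_j$ and $\|W_s-1\|_3\le2\Gamma$, where $\Gamma=10^{-3}$. Let $T_s^0=\prod_j(I+sE_j)$. Since $E_j^2=0$, its inverse is $\prod_j(I-sE_j)$ and its derivative is $\sum_jE_jT_s^0$. It commutes with every $E_j$. Put

$$\hat T_s=(T_s^0)^{-1}T_s,\qquad\hat W_{j,s}=(T_s^0)^{-1}(W_{j,s}-1)\,T_s^0.$$

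Then

$$
g_{j,s}-1=D(\hat T_s^{-1}\hat W_{j,s}\hat T_s),\qquad\partial_s\hat T_s=\sum_jE_j\hat T_s(g_{j,s}-1).
$$

This is (7) for the families $E$ and $\hat W_s$.

Conjugation by $T_s^0$ preserves a support $U$ and multiplies the operator norm by at most $4^{|U|}$. Since $1+\log4<3$, we get $\|\hat W_s\|_1\le2\Gamma$. Also $\|E\|_1\le e$. Lemma 2 with $\kappa=\delta=1$ has $\xi=108e\Gamma<.3$. Consequently $|g_{j,s}-1|\le2\Gamma/.7<.003$, and (10) completes the proof. ∎

## B Proof of Proposition 2: Standard Models Are Local

Fix $x,\theta,\eta$, and define the normalized likelihood

$$\ell_j^\theta(z)=\theta+(1-\theta)\Pr(X_j=x_j\mid\sigma_j=z)/\mu_j(x_j).$$

It is nonnegative and has prior mean one. Conditioning on $\tilde X_A=x_A$ multiplies $h_j$ by $\ell_j^\theta$ for each $j\in A$. Call the resulting fields $h^A$. Then

$$
\rho_i(A)=\mathbb E\big[\ell_i^\eta(\sigma_i)\big]\quad\text{for }\sigma\sim\nu^{h^{A\setminus i}}.\tag{12}
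$$

### B.1 Mixing at one radius implies locality

**Lemma 3.** *Suppose $|J_{ij}|\le\beta$ and every graph ball of some radius $r\ge1$ has at most $\Delta$ vertices. Suppose also that, for every $i$ and all fields $h$,*

$$
\sum_z\min_\tau\nu^h(\sigma_i=z\mid\tau)\ge1-\frac1{2\Delta},\tag{13}
$$

*where $\tau$ ranges over boundary conditions on the sphere of radius $r$ about $i$. Then $P$ is local, with constants depending only on $\beta$ and $\Delta$.*

**Step 1: sample one state recursively.** We use the lazy recursion of Anand and Jerrum (2022). Put $\epsilon=1/(2\Delta)$. By (13),

$$\nu^h(\sigma_i=\cdot\mid\tau)=(1-\epsilon)\chi_0+\epsilon\chi_\tau$$

for probability vectors $\chi_0,\chi_\tau$ that depend on $h$ only inside the ball about $i$.

A call at $i$ returns a draw from $\chi_0$ with probability $1-\epsilon$. Otherwise it draws the states $\tau$ on the sphere by successive recursive calls, pinning each result with a point-mass field. It then returns a draw from $\chi_\tau$ and discards these pins.

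The tree of calls can be generated in advance, independently of the fields. It reaches depth $n$ with probability at most $2^{-n}$. Replacing the calls at depth $n$ by exact draws makes the output exact, by induction. Letting $n\to\infty$ shows that the original procedure is exact.

**Step 2: bound the set it reads.** Let $U_i^{(n)}$ be the union of the balls about calls of depth less than $n$, and let $U_i$ be its limit. With $\kappa_1=1/(20\Delta^2)$, put

$$
a_n=\max_i\mathbb Ee^{\kappa_1|U_i^{(n)}|},\qquad
o_n=\max_l\sum_i\mathbb E\big[\mathbf 1\{l\in U_i^{(n)}\}e^{\kappa_1|U_i^{(n)}|}\big].
$$

Then $a_0=1$ and $o_0=0$. Subtrees are independent, and each vertex lies in at most $\Delta$ balls. Hence

$$
a_{n+1}\le e^{\kappa_1\Delta}(1-\epsilon+\epsilon a_n^\Delta),\qquad
o_{n+1}\le\Delta a_{n+1}+\epsilon\Delta\,e^{\kappa_1\Delta}a_n^\Delta\,o_n.
$$

If $a_n\le1+1/(4\Delta)$, then $a_n^\Delta\le e^{1/4}$ and $a_{n+1}\le e^{.2/\Delta}\le1+1/(4\Delta)$. It follows that $o_{n+1}\le1.25\Delta+.68\,o_n$. Thus $a_n\le1+1/(4\Delta)$ and $o_n\le4\Delta$ for all $n$.

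**Step 3: decompose the lift.** Draw the neighbours of $i$ by successive calls with pinning, starting from the fields $h^{A\setminus i}$. Let $\omega$ denote the call trees and put $U(\omega)=\{i\}\cup\bigcup_{j\sim i}U_j$. Step 2 gives

$$
\mathbb Ee^{\kappa_1|U(\omega)|}\le2,\qquad
\sum_i\mathbb E\big[\mathbf 1\{l\in U(\omega)\}e^{\kappa_1|U(\omega)|}\big]\le10\Delta^2.
$$

The conditional law of $\sigma_i$ given its neighbours does not depend on $A$. Changing the neighbours changes it by a factor of at most $K=e^{4\beta\Delta}$. Since $\ell_i^\eta$ has prior mean one, its conditional mean lies in $[1/K,K]$.

Average this conditional mean over the drawn states, with $\omega$ fixed, and call the result $f_\omega(A)$. It lies in $[1/K,K]$ and depends only on $A\cap U(\omega)$. By (12), $\rho_i=\mathbb E_\omega f_\omega$. Therefore $\|\rho\|_{\kappa_1}\le10K\Delta^2$.

**Step 4: decompose the reciprocal.** Expand

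$$1/\rho_i=K^{-1}\sum_{n\ge0}(1-\rho_i/K)^n.$$

The $n$th power is an average over $n$ independent copies of $\omega$. Its integrand is bounded by $(1-K^{-2})^n$ and is supported on the union of their sets. For $\kappa=\kappa_1K^{-2}$, Jensen's inequality gives $\mathbb Ee^{\kappa|U(\omega)|}\le2^{K^{-2}}\le1+K^{-2}$. A union bound over the copy that contains $l$ yields, for $n\ge1$,

$$\|(1-\rho/K)^n\|_\kappa\le10\Delta^2\,n\,(1-K^{-4})^n.$$

This is summable, which proves the lemma. ∎

### B.2 Parts (a) and (b)

**Chains.** Birkhoff's (1957) theorem says that a positive matrix whose image has diameter $H$ in Hilbert's projective metric contracts that metric by $\tanh(H/4)$. The matrices $e^{J_{ij}}$ have $H\le4\beta$, and multiplication by a field does not expand the metric.

Combining the messages from the two sides, any two boundary conditions give laws of $\sigma_i$ at projective distance at most $8\beta(\tanh\beta)^{r-1}$. The left side of (13) is thus at least $\exp(-8\beta(\tanh\beta)^{r-1})$. Since $\Delta=2r+1$, condition (13) holds for some $r=r(\beta)$.

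**The Ising model.** By monotonicity, the left side of (13) equals

$$1-\big[\nu^h(\sigma_i=+\mid+)-\nu^h(\sigma_i=+\mid-)\big].$$

Ding et al. (2023) prove that, on any finite ferromagnetic graph, this difference is maximized over all external fields, including infinite ones, by the zero field. By Griffiths' inequality, its zero-field value is at most the magnetization at the centre of the full radius-$r$ ball in $\mathbb Z^d$ with plus boundary. For $\beta<\beta_c$, this magnetization decays exponentially in $r$ (Aizenman et al., 1987; Duminil-Copin and Tassion, 2016). With $\Delta=(2r+1)^d$, condition (13) holds for large $r$. ∎

### B.3 Part (c)

Normalize all fields to probability vectors, and let

$$\mathcal Z(h)=\mathbb E_{\sigma\sim\otimes_jh_j}\prod_{\{i,j\}}\big(1+(e^{J_{ij}}-1)\big).$$

Expanding the product gives a sum over vertex-disjoint collections of connected edge sets $G$. The weight $z_G(h)$ of $G$ depends only on the fields on its vertex set $V(G)$, and

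$$|z_G(h)|\le\bar z_G:=\prod_{\{i,j\}\in G}(e^{\|J_{ij}\|_\infty}-1).$$

We use the Kotecký–Preiss cluster expansion in the following form (Friedli and Velenik, 2017, Theorem 5.4, with size function $|V(G)|$). Suppose weights $z'_G\ge|z_G|$ satisfy

$$\epsilon:=\max_l\sum_{G:\,l\in V(G)}z'_G\,e^{|V(G)|}\le1.$$

Then $\log\mathcal Z$ is an absolutely convergent sum of terms $\varphi(G_1,\dots,G_m)\prod_az_{G_a}$, with coefficients $\varphi$ independent of the weights. Moreover, the sum of $|\varphi|\prod_az'_{G_a}$ over tuples touching any given vertex is at most $\epsilon$.

Take $z'_G=\bar z_Ge^{4|V(G)|}$ and $c_0\le1$. Every connected set of $n$ edges touching $l$ is the image of a plane tree with $n$ edges rooted at $l$, with each edge used once. There are at most $4^n$ such trees, and the edge weights at a vertex sum to at most $2c_0$. Since $|V(G)|\le2n$,

$$\epsilon\le\sum_{n\ge1}(8e^{10}c_0)^n.$$

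For small $c_0$, grouping tuples by the union of their vertex sets gives

$$
\log\mathcal Z(h)=\sum_U\Phi_U(h_U),\qquad\sum_{U\ni l}e^{4|U|}\sup_h|\Phi_U|\le\epsilon.
$$

By (12), $\rho_i(A)$ is a constant independent of $A$ times a ratio of two partition functions whose fields differ only at $i$. Also $\rho_i(\emptyset)=1$. Hence $\log\rho_i(A)$ is an alternating sum of four values of $\log\mathcal Z$, in which all terms with $i\notin U$ cancel. This gives

$$\|\log\rho\|_3\le4\max_l\sum_{U\ni l}|U|e^{3|U|}\sup_h|\Phi_U|\le4\epsilon.$$

The exponential series and Lemma 1 now give $\|\rho^{\pm1}-1\|_3\le(e^{8\epsilon}-1)/2$. This is at most $10^{-3}$ when $c_0$ is a small enough absolute constant. ∎

## C Proofs of the Limits

### C.1 Proof of Proposition 3

**(i) Temperature schedules fail.** Take $\mathcal V=\{0,1,2\}$ and $L/3$ independent blocks. In each block, the first two tokens take each agreeing pair with probability $1/6$ and each disagreeing pair with probability $1/12$. The third token is independent, with law $(1,2,4)/7$. All lifts lie in $[3/4,3/2]$ and depend on one block, so the locality constants are fixed.

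At inverse temperature $\lambda$, the third token has law proportional to $(1,y,y^2)$, where $y=2^\lambda$. The statistic with values $(4,-4,1)$ has mean

$$\frac{(y-2)^2}{1+y+y^2}.$$

This is nonnegative, equals one at $\lambda=\infty$, and vanishes only at $\lambda=1$. Matching the third token's marginal therefore forces $\lambda_k=1$ in every round. The first two tokens then agree with probability $1/2-1/(6N)$ instead of $1/2$.

Thus no schedule reproduces one block. The block's output law is continuous on the compact set $[0,\infty]^N$, so its total variation error has a positive minimum. Output blocks are independent. Pinsker's inequality and additivity of KL finish the proof.

**(ii) The rate $1/k$ is optimal.** Let $\epsilon=\max|q_k/p-1|$. Sum $m_k=M_{q_k}m_{k-1}$ over the two agreeing strings. The weights $m_{k-1}$ on a single position sum to $k-1$, so

$$k^2\zeta\le(k-1)^2\zeta+2(k-1)\zeta(1+\epsilon)+\tfrac12(1+\epsilon).$$

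Rearranging gives $\zeta-1/2\le2k\epsilon$.

**(iii) Subexponential locality is insufficient.** On $\{\pm1\}^L$, take

$$P(x)=2^{-L}\Big(1+\epsilon_L\prod_ix_i\Big),\qquad\epsilon_L=\frac1{2L\,\omega(L)}.$$

For $L\ge2$ the marginals are uniform and $|\rho^{\pm1}-1|\le2\epsilon_L$. Using the single support $U=[L]$ bounds both modified norms by one.

Let $S$ be the set revealed in the last round. Its tokens are conditionally independent, with means at most $1/2$ in absolute value. Exactness therefore requires

$$\epsilon_L=\Big|\mathbb E\prod_iX_i\Big|\le\mathbb E\,2^{-|S|}=\Big(1-\frac1{2N}\Big)^L.$$

Hence $N\ge L/(2\log(1/\epsilon_L))\to\infty$. ∎

### C.2 Proof of Corollary 1

For $\beta<\beta_c$, combine Proposition 2(b) with Theorem 1.

Conversely, assume (6). Call a function of partial sequences $b$-Lipschitz if changing one coordinate, to a token or a mask, changes it by at most $b$. Each round is a product kernel. Changing one input coordinate changes the laws of the output coordinates by at most $1+2c$ in summed total variation. Conditional expectation through a round therefore multiplies the Lipschitz constant by at most $1+2c$.

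The sum of the visible spins is $2$-Lipschitz. By the Efron–Stein inequality, a $b$-Lipschitz function of $L$ independent coordinates has variance at most $Lb^2/4$. Summing the conditional variances over rounds gives

$$\operatorname{Var}_{\pi_N}\Big(\sum_iX_i\Big)\le NL(1+2c)^{2N}.$$

For $\beta\ge\beta_c$, the two-point function of the infinite-volume free state is not summable (Simon, 1980, together with monotonicity in $\beta$). Finite-volume free correlations are nonnegative and increase to that function. Hence $\operatorname{Var}_P(\sum_iX_i)/L\to\infty$, which contradicts $\pi_N=P$ with $N$ and $c$ fixed. ∎

## D Extended Related Work

### D.1 Other routes to few-step generation

Baule (2026) computes the path error and output statistics of the Bayes sampler on Markov data. Sheriff (2026) gives logarithmic-round dilated schedules for mixing sources. That work also proves a linear lower bound for random orders when error is measured separately for each order. Theorem 1 concerns the mixture over orders.

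Hayakawa et al. (2025) show that sampling from the product of the true posterior marginals can leave total variation error of order $1/N$, and they propose mixture students. Hoogeboom et al. (2026) and Ahmed et al. (2026) also introduce shared randomness into a round. Our results show that, for local targets, this error can be removed without enlarging the model class. The idea of cancelling it across reveal paths, and the two-token case, are due to Amin et al. (2026).

### D.2 Origins of the tools

Changing a vector field so that a simple integrator follows the original flow is the method of modified equations (Chartier et al., 2007). Equation (3) is an analogue, for factorized jump kernels, of the Lagrangian equation for flow maps (Boffi et al., 2024). The positivity constraint has no counterpart for a deterministic flow. Formula (5) has the form of guidance by a weaker predictor (Karras et al., 2024), with both the weaker predictors and the weight determined by exactness.

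The scale-of-norms argument in Lemma 2 follows the Ovsyannikov–Nirenberg–Nishida approach to Cauchy–Kovalevskaya theorems (Nishida, 1977). Commutator estimates like Lemma 1 are standard for quantum spin systems (Abanin et al., 2017). Our locality condition is modelled on complete analyticity (Dobrushin and Shlosman, 1987), and Appendix B verifies it with established techniques. Corollary 1 parallels the link between phase transitions and finitary codings found by van den Berg and Steif (1999). The new steps are the repair equation (3), its closure under conjugation in (8), and the resulting positivity bound that is uniform in sequence length.
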